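# Fantope Projection and Selection in the spectral norm: A sharp subpolynomial error bound for sparse PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Vu, Cho, Lei and Rohe showed that a principal subspace involving $s$ variables can be estimated with Frobenius error $4s\lambda/\delta$, where $\lambda$ bounds the entrywise error of the input matrix and $\delta$ is the eigengap. We strengthen this theorem for subspaces of large dimension. Suppose each row of the principal projection has at most $k$ nonzero entries. We give an estimator, computed by convex programming, that keeps their Frobenius guarantee up to a factor of 2 and has spectral norm error $(\lambda/\delta)\exp O(\sqrt{\log s\log k})$. When $k=s^{o(1)}$, the factor $s$ becomes $s^{o(1)}$, whereas the original estimator can lose a factor of order $\sqrt s$ even for $k=2$. We also prove that the best factor attainable by any estimator is $\exp\{(1+o(1))\sqrt{\log s\log k}\}$ as $k$ and $\log s/\log k$ grow. The population matrix need not be spiked, sparse or well conditioned. For sample covariance and Kendall's tau matrices, it follows that all canonical angles can tend to zero even when the sample size is far below the dimension of the subspace.

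## 1 Introduction

Principal components analysis (PCA) summarizes a population matrix $\Sigma$ by the span of its $d$ leading eigenvectors. With many variables and few observations, this subspace can be estimated only under structural assumptions. Sparse PCA assumes that its projection matrix $\Pi$ involves at most $s$ variables.

The basic tractable method for general $\Sigma$ is Fantope projection and selection (FPS), due to Vu, Cho, Lei and Rohe [1]. Given an input matrix $S$, it computes

$$
\widehat X_{\rm FPS}\in\arg\max_{X\in\mathcal F^d}\ \langle S,X\rangle-\lambda\|X\|_{1,1},
\qquad \mathcal F^d=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=d\}. \tag{1}
$$

Let $\delta$ be the gap between the $d$th and $(d+1)$th eigenvalues of $\Sigma$. Their main theorem states that if no entry of $S-\Sigma$ exceeds $\lambda$ in magnitude, then

$$
\|\widehat X_{\rm FPS}-\Pi\|_F\le 4s\lambda/\delta. \tag{2}
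$$

As a function of $s$ alone, (2) has the right order. Indeed, take $\Sigma=\delta vv^T$, where $v$ has $s$ nonzero entries of equal magnitude. Rotating $v$ by a small angle $x$ towards an orthogonal vector of the same kind changes the entries of $\Sigma$ by only $O(\delta x/s)$.

However, $s$ counts the variables in all components together, so $s\ge d$. If there are many components, each involving a few variables, then the number $k$ of nonzero entries in a row of $\Pi$ is much smaller than $s$. The proof of (2) allows $s$ to be replaced by $\sqrt{sk}$, which controls the average canonical angle. Recovering every direction of the subspace requires control of the largest angle, and for that purpose the bound still grows like $\sqrt s$.

In this paper we remove almost all of this dependence on $s$, and we determine how much must remain. For $k\ge2$, our estimator satisfies

$$
\|\widehat X-\Pi\|_{\rm op}\le(\lambda/\delta)\exp O\big(\sqrt{\log s\log k}\big).
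$$

The contributions are the following.

1. We prove error bounds that hold simultaneously in all even Schatten norms and the spectral norm, for a tractable estimator and arbitrary input matrices. They contain (2) up to a factor of 2 (Theorem 3.1).
2. We show that a new estimator is needed: FPS can have spectral error of order $\sqrt s\,\lambda/\delta$ when $k=2$ (Proposition 3.1).
3. We find the optimal factor, including the leading constant in its exponent (Theorems 3.2 and 3.3). The tractable estimator attains this constant when $\Pi$ has bounded absolute row sums, and is within a factor $\sqrt2$ of it in general.
4. We deduce guarantees for variable selection and for random input matrices. When $k=s^{o(1)}$, the sufficient sample size falls from $s^2\log p$ to $s^{o(1)}\log p$ (Section 3.4).

All proofs are in Appendix A.

**Related work** Minimax Frobenius rates for sparse principal subspaces were obtained in [2, 3], and spectral norm rates for jointly sparse spiked models in [4]. Wang, Lu and Liu [5] refine FPS to reach the rate $\sqrt{s\log p/n}$, with further factors depending on $d$ and $\Sigma$, once FPS supplies an accurate starting point. Support recovery and oracle properties under extra conditions appear in [6, 7]. Kumar, Sarkar, Tian and Zhang [8] find a vector in the principal subspace of a general covariance matrix from $s^2\operatorname{polylog}p$ samples without semidefinite programming. To our knowledge, all earlier error bounds for general $\Sigma$ grow at least like $\sqrt s$. If $\Sigma$ itself has sparse rows, thresholding gives spectral bounds that are free of $s$ [9], but here $\Sigma$ may be dense. Program (1) has also been used to compute localized projections of high rank in electronic structure theory [10].

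Several of our tools have antecedents. The constraints resemble those of the Dantzig selector and CLIME [11, 12], and repeated truncation is used in [5, 13]. Lemma 3.1 extends the curvature lemma of [2], and Lemma 3.2 is a matrix form of a known inequality for walks in graphs [14]. The lower bound uses the mutually unbiased bases of Wocjan and Beth [15] and the observability Gramian of linear control theory.

**Notation** We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The Schatten norm $\|A\|_{S_r}$ is the $\ell_r$ norm of the singular values of $A$. The cases $r=2$ and $r=\infty$ are $\|A\|_F$ and $\|A\|_{\rm op}$. To form $\|A\|_{a,b}$, take the $\ell_a$ norm of each row and then the $\ell_b$ norm of the results. The largest absolute entry is $\|A\|_{\max}$. Eigenvalues $\lambda_j(A)$ are in decreasing order, and $\lambda_j=\lambda_j(\Sigma)$. For a projection $E$, we put $E^\perp=I-E$.

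## 2 Sparse subspace estimation

Call a matrix **$(s,k)$-sparse** if it has at most $s$ nonzero rows, each with at most $k$ nonzero entries. Besides $S$, $d$ and $\lambda>0$, the estimator uses integers $k\le s$ and a bound $K\in[1,\sqrt k]$ on $\|\Pi\|_{1,\infty}$. The rows of a projection have Euclidean norm at most 1, so $K=\sqrt k$ is always valid for an $(s,k)$-sparse $\Pi$.

The estimator rests on two observations. The first is that, for $\theta$ inside the eigengap, both $(\Sigma-\theta I)\Pi$ and $(\Sigma-\theta I)(\Pi-I)$ are positive semidefinite. Unlike the objective in (1), these conditions constrain each direction separately. Let $\mathcal C_\theta$ be the set of $X\in\mathcal F^d$ with $\|X\|_{1,\infty}\le K$ for which there are symmetric matrices $P_0,P_1\succeq0$ satisfying

$$
\|(S-\theta I)X-P_0\|_{\max}\le2K\lambda,\qquad
\|(S-\theta I)(X-I)-P_1\|_{\max}\le2K\lambda. \tag{3}
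$$

This set is compact and convex.

The second observation is that two families of norms control each other. On $\mathcal C_\theta$, the row sums of the error control its Schatten norms. After truncation, the Schatten norms control the row sums. To express this, put

$$
L=2^{15}K^2k,\qquad \mu_r=2sL^{r^2/4}\quad(r=0,2,4,\dots),
$$

and let $\bar r$ be the least even integer that is at least $2\sqrt{\log(2s)/\log L}$. With maxima taken over $r\in\{2,4,\dots,\bar r\}$, define the norms

$$
\|Z\|_\sharp=\max_r\frac{\|Z\|_{S_r}}{\mu_r^{1/r}},\qquad
\|Z\|_\flat=\frac1{4\sqrt{2k}}\max_r\frac{\|Z\|_{1,r-1}}{(\mu_r\mu_{r-2})^{1/(2r-2)}}.
$$

The selection operator $\mathcal T$ keeps the $s$ rows of largest Euclidean norm, then keeps the $k$ entries of largest magnitude in each of those rows. It sets all other entries to zero.

**Lemma 2.1** (Selection). *If $\Pi$ is $(s,k)$-sparse, then $\|\mathcal T(X)-\Pi\|_\flat\le\|X-\Pi\|_\sharp$ for every $X$.*

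The core of the method is the iteration

$$
X^{(0)}=0,\qquad X^{(t+1)}\in\arg\min_{X\in\mathcal C_\theta}\|X-\mathcal T(X^{(t)})\|_\flat. \tag{4}
$$

Our estimator $\widehat X$ is the output of Algorithm 1 in Section 4, which runs (4) and chooses $\theta$ from the data.

**Subspace estimation** Let $\mathcal E(X)$ be the projection onto $d$ leading eigenvectors of a symmetric matrix $X$. The Lidskii–Mirsky inequality [16, Ch. III–IV] states that $\sum_j|\lambda_j(A)-\lambda_j(B)|^r\le\|A-B\|_{S_r}^r$ for symmetric $A,B$. Hence

$$
\|X-\mathcal E(X)\|_{S_r}\le\|X-\Pi\|_{S_r}\qquad(2\le r\le\infty). \tag{5}
$$

So every error bound for $\widehat X$ holds for the rank-$d$ projection $\mathcal E(\widehat X)$ with an extra factor of 2.

## 3 Theory

We work under the following assumptions.

**Assumption 1** (Symmetry). *Both $S$ and $\Sigma$ are real symmetric matrices of order $p$.*

**Assumption 2** (Identifiability). *The gap $\delta=\lambda_d-\lambda_{d+1}$ is positive.*

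**Assumption 3** (Sparsity). *The projection $\Pi=\mathcal E(\Sigma)$ is $(s,k)$-sparse and $\|\Pi\|_{1,\infty}\le K$.*

With $k=s$ and $K=\sqrt s$, these are exactly the assumptions of [1]. We write $W=S-\Sigma$.

### 3.1 Variational analysis in Schatten norms

The proof of (2) pairs $W$ with the error matrix. We pair it with odd powers of the error matrix.

**Lemma 3.1** (Curvature). *Let $A$ be symmetric and let $E$ project onto $d$ leading eigenvectors of $A$. For every rank-$d$ projection $F$ and every even $r\ge2$,*

$$
\frac{\lambda_d(A)-\lambda_{d+1}(A)}2\,\|E-F\|_{S_r}^r\le\langle A,(E-F)^{r-1}\rangle .
$$

Only the entries of $W$ are controlled, so we need to bound the $(1,1)$-norm of a matrix product.

**Lemma 3.2** (Products). *Let $m\ge1$, and let $Z,Q_0,\dots,Q_m$ be symmetric with $\|Q_i\|_{1,\infty}\le\kappa$. Then*

$$
\|Q_0ZQ_1Z\cdots ZQ_m\|_{1,1}\le\kappa^{m+1}\|Z\|_{1,m}^m .
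$$

Elements of $\mathcal C_\theta$ need not be projections. For them we use a blockwise substitute for Lemma 3.1.

**Lemma 3.3** (Curvature on $\mathcal C_\theta$). *Suppose $\|W\|_{\max}\le\lambda$. Let $X\in\mathcal C_\theta$, $\Delta=X-\Pi$ and $a=32K^2\lambda/\delta$. The inequality*

$$
\|Z\|_\sharp\le a+\tfrac1{16}\|\Delta\|_\flat
$$

*holds in each of the following cases:*

1. *$Z=\Pi\Delta\Pi^\perp$, for any $\theta$;*
2. *$Z=\Pi^\perp\Delta\Pi^\perp$, if $\theta\ge\lambda_{d+1}+\delta/4$;*
3. *$Z=-\Pi\Delta\Pi$, if $\theta\le\lambda_d-\delta/4$.*

Lemmas 2.1 and 3.3 together show that (4) reduces the error geometrically, down to order $a$, when $\theta$ is in the middle half of the gap.

### 3.2 Deterministic error

**Theorem 3.1** (Deterministic error bound). *If $\|W\|_{\max}\le\lambda$, then*

$$
\begin{aligned}
\|\widehat X-\Pi\|_F&\le8\sqrt{sk}\,\lambda/\delta,\\
\|\widehat X-\Pi\|_{S_r}&\le2^{13}K^2(2s)^{1/r}L^{r/4}\,\lambda/\delta\qquad\text{for all even }r\ge2,\\
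\|\widehat X-\Pi\|_{\rm op}&\le\Gamma\lambda/\delta,
\end{aligned}
$$

*where*

$$
\Gamma=2^{13}K^2\sqrt L\,\exp\sqrt{\log(2s)\log L}.
$$

Since $L\le2^{15}k^2$, we have $\Gamma=s^{o(1)}$ whenever $k=s^{o(1)}$. The spectral norm bounds every entry, so the same gain applies to variable selection.

**Corollary 3.1** (Support recovery). *Suppose $\|W\|_{\max}\le\lambda$ and $t>\Gamma\lambda/\delta$. If every nonzero diagonal entry of $\Pi$ is at least $2t$, then $\{j:\widehat X_{jj}\ge t\}=\{j:\Pi_{jj}\ne0\}$.*

The corresponding condition obtained from Theorems 3.1 and 3.2 of [1] is $t>4s\lambda/\delta$. The next result shows that no analysis of FPS itself can give our spectral bound.

**Proposition 3.1.** *For each $d\ge2$ there is a covariance matrix $\Sigma$ with $p=s=2d$, $k=2$ and $\delta=1$ such that, for $S=\Sigma$ and all sufficiently small $\lambda>0$, every solution of (1) satisfies*

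$$
\|\widehat X_{\rm FPS}-\Pi\|_{\rm op}\ge\tfrac1{10}\sqrt{d-1}\,\lambda .
$$

### 3.3 Optimality

Let $\Gamma^*(s,k)$ be the infimum of the numbers $\gamma$ for which some estimator has spectral error at most $\gamma\lambda/\delta$ on every instance with $(s,k)$-sparse $\Pi$ and $\|W\|_{\max}\le\lambda$. The estimator may know $d,s,k,\lambda,\delta$, and its running time is unrestricted.

For an upper bound, choose any symmetric $\Sigma'$ with $\|\Sigma'-S\|_{\max}\le\lambda$ that has an $(s,k)$-sparse projection $\check\Pi$ onto $d$ leading eigenvectors. Such a matrix exists because $\Sigma$ is one.

**Theorem 3.2** (Unrestricted computation). *If $\|W\|_{\max}\le\lambda$, then for all even $r\ge2$,*

$$
\|\check\Pi-\Pi\|_{S_r}\le4(2s)^{1/r}(2k)^{r/4}\lambda/\delta .
$$

*Consequently, $\Gamma^*(s,k)\le4\sqrt{2k}\exp\sqrt{\log(2s)\log(2k)}$.*

One might expect the true order to be $k$, up to logarithms, as it is for estimating a matrix with sparse rows. It is much larger.

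**Theorem 3.3** (Lower bound). *For every $\varepsilon>0$ there is a $C$ such that, whenever $k\ge C$ and $s\ge k^C$,*

$$
\Gamma^*(s,k)\ge\exp\big\{(1-\varepsilon)\sqrt{\log s\log k}\big\}.
$$

*This remains true if the instances are restricted to those with $\Sigma\succ0$ and $\|\Pi\|_{1,\infty}\le2$.*

Thus, as $k\to\infty$ and $\log s/\log k\to\infty$,

$$
\log\Gamma^*(s,k)\sim\sqrt{\log s\log k},\qquad \log\Gamma\sim\sqrt{\log s\log(K^2k)} .
$$

The exponent in Theorem 3.1 is therefore asymptotically optimal when $2\le K\le k^{o(1)}$. For unrestricted row sums it is at most $\sqrt2+o(1)$ times the optimum.

### 3.4 Statistical properties

Our only condition on $W$ is the one used in [1], so its statistical applications carry over.

**Theorem 3.4** (Statistical error bound). *Suppose that*

$$
\max_{ij}\mathbb P(|W_{ij}|\ge t)\le2\exp(-4nt^2/\sigma^2)\qquad(0\le t\le\sigma) \tag{6}
$$

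*and $\lambda=\sigma\sqrt{\log p/n}\le\sigma$. With probability at least $1-2/p^2$, all the bounds of Theorem 3.1 hold. In particular,*

$$
\|\widehat X-\Pi\|_{\rm op}\le\min\{8\sqrt{sk},\Gamma\}\,\frac\sigma\delta\sqrt{\frac{\log p}n}.
$$

**Sample covariance** For the sample covariance matrix of $n$ i.i.d. sub-Gaussian vectors, (6) holds with $\sigma=c\lambda_1$, where $c$ depends only on the sub-Gaussian constant [1, proof of Corollary 3.3]. As an example, suppose the subspace is spanned by $d$ vectors with disjoint supports of size $k$, and that $\lambda_1/\delta$ is bounded. If $k$ and $\log p$ are $d^{o(1)}$, then some sample size $n=d^{o(1)}$ makes the largest canonical angle tend to zero. The same conclusion from (2) requires $n\gg d^2k^2\log p$, and from a rate of $\sqrt{s\log p/n}$ it requires $n\gg dk\log p$.

**Kendall's tau** Let $S_{ij}=\sin(\frac\pi2\hat\tau_{ij})$ and $\Sigma_{ij}=\sin(\frac\pi2\tau_{ij})$, with unit diagonals, where $\hat\tau$ and $\tau$ are the sample and population Kendall's tau matrices of i.i.d. data with continuous marginals. Then (6) holds with $\sigma=\sqrt8\,\pi$ [1, proof of Corollary 3.4], and the same improvement follows.

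## 4 An alternating projection algorithm

The location of the eigengap is unknown. We therefore run (4) on a grid of values of $\theta$, and keep the result that is closest to being both sparse and a rank-$d$ projection. A final step combines that result with FPS in order to preserve the Frobenius bound.

---

**Algorithm 1**

**Input:** $S,d,\lambda,s,k,K$.

1. Set $N=\lceil p(1+\|S\|_{\max}/\lambda)\rceil$ and $t_*=\lceil\log_2N\rceil+1$.
2. For each $\theta\in\{j\lambda:j\in\mathbb Z,\ |j|\le N\}$ with $\mathcal C_\theta\ne\emptyset$, run (4) and set $X_\theta=X^{(t_*)}$.
3. Among these candidates, choose $X$ to minimize
$$
\eta(X)=\|X-\mathcal T(X)\|_\flat+\|X-\mathcal E(X)\|_\sharp,
$$
and set $\widetilde\Pi=\mathcal E(X)$. If there are no candidates, set $\widetilde\Pi=\mathcal E(S)$.
4. Return
$$
\widehat X\in\arg\min_{X\in\mathcal F^d}\max\left\{\frac{\|X-\widehat X_{\rm FPS}\|_F}{4\sqrt{sk}},\ \frac{\|X-\widetilde\Pi\|_\sharp}{2^{12}K^2}\right\}.
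$$

---

The algorithm does not use $\delta$. It solves $O(N\log N)$ convex programs of size polynomial in $p$, and as in [1] we analyze their exact solutions. In both applications of Section 3.4, $N=O(p\sqrt n)$ on the event $\|W\|_{\max}\le\lambda$.

## 5 Discussion

When the rows of $\Pi$ are sparse, the total number of relevant variables has only a subpolynomial effect on the largest canonical angle. Under entrywise noise, that effect cannot be removed.

Three questions remain. First, we do not know whether a tractable estimator can avoid the factor $\sqrt2$ in the exponent when $K$ is of order $\sqrt k$. Second, Theorem 3.3 concerns the deterministic setting of (2), and its proof uses small $\lambda/\delta$ and an ill-conditioned $\Sigma$. It does not exclude a better rate for independent samples with bounded $\lambda_1/\delta$. Third, our constants are large, so the gain is asymptotic, and a practical version of Algorithm 1 would need further work.

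## A Appendix

### A.1 Upper bounds

We use three elementary facts. First, Jensen's inequality for the diagonal entries of $ZZ^T$ gives

$$
\|Z\|_{2,r}\le\|Z\|_{S_r}\qquad(r\ge2). \tag{7}
$$

Second, let $Z$ be $(2s,2k)$-sparse, and put $\rho_0=2s$ and $\rho_r=\|Z\|_{2,r}^r$ for even $r\ge2$. Cauchy–Schwarz within each row, and then across the nonzero rows, gives

$$
\|Z\|_{1,r-1}^{r-1}\le(2k)^{(r-1)/2}\sqrt{\rho_r\rho_{r-2}}. \tag{8}
$$

Third, for $M>1$ the function $r\mapsto(2s)^{1/r}M^{r/4}$ is increasing beyond $r_0=2\sqrt{\log(2s)/\log M}$. At the least even integer $r\ge r_0$, we have $r\le r_0+2$, and so

$$
(2s)^{1/r}M^{r/4}\le\sqrt M\exp\sqrt{\log(2s)\log M}. \tag{9}
$$

*Proof of Lemma 2.1.* In each norm $\|\cdot\|_{2,r}$, both steps of $\mathcal T$ are nearest-point maps onto sets containing $\Pi$. So each step at most doubles the distance to $\Pi$. Put $e=\|X-\Pi\|_\sharp$ and $Z=\mathcal T(X)-\Pi$, which is $(2s,2k)$-sparse. By (7), $\rho_r\le(4e)^r\mu_r$ for $r=2,4,\dots,\bar r$, and $\rho_0=\mu_0$. Now (8) gives

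$$
\|Z\|_{1,r-1}^{r-1}\le(4\sqrt{2k}\,e)^{r-1}\sqrt{\mu_r\mu_{r-2}},
$$

which means $\|Z\|_\flat\le e$. ∎

*Proof of Lemma 3.1.* Put $Z=E-F$. Direct multiplication shows that $Z^2$ commutes with $E$, and that

$$
EZE=EZ^2=E-EFE,\qquad -E^\perp ZE^\perp=E^\perp Z^2=E^\perp FE^\perp .
$$

Since $E$ and $F$ have equal rank, the nonzero eigenvalues of each of these two matrices are the squared sines of the nonzero canonical angles. Hence $EZ^r$ and $E^\perp Z^r$ are positive semidefinite with equal traces. In other words,

$$
\|EZ\|_{S_r}^r=\|E^\perp Z\|_{S_r}^r=\tfrac12\|Z\|_{S_r}^r. \tag{10}
$$

The diagonal blocks of $Z^{r-1}$ are $EZ^r$ and $-E^\perp Z^r$. Because $A$ commutes with $E$,

$$
\langle A,Z^{r-1}\rangle=\operatorname{tr}(AEZ^r)-\operatorname{tr}(AE^\perp Z^r)
\ge\tfrac12\big(\lambda_d(A)-\lambda_{d+1}(A)\big)\|Z\|_{S_r}^r.\qquad∎
$$

*Proof of Lemma 3.2.* Replacing entries by their absolute values, we may assume that all the matrices are nonnegative. Then $Z$ maps $\ell_\infty$ to $\ell_m$ with norm at most $\|Z\|_{1,m}$. By symmetry and duality, it maps $\ell_{m/(m-1)}$ to $\ell_1$ with the same bound. Riesz–Thorin interpolation gives that bound from $\ell_{m/j}$ to $\ell_{m/(j+1)}$ for $j=0,\dots,m-1$, where $m/0=\infty$.

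Each $Q_i$ has norm at most $\kappa$ on $\ell_1$ and $\ell_\infty$, and hence on every $\ell_q$. Apply the product to the all-ones vector and take the $\ell_1$ norm. ∎

*Proof of Lemma 3.3.* Put $A=\Sigma-\theta I$. The entries of $WX$ and $W(X-I)$ are at most $2K\lambda$ in magnitude. So (3) gives

$$
AX=P_0+H_0,\qquad A(X-I)=P_1+H_1,\qquad\|H_i\|_{\max}\le4K\lambda .
$$

Fix $r\in\{2,4,\dots,\bar r\}$. In each case we choose a test matrix $Y$ and use the fact that $A$ commutes with $\Pi$.

In case 1, $Z=\Pi X\Pi^\perp$. Take $Y=(ZZ^T)^{r/2-1}Z$. Since $AX-XA=H_0-H_0^T$,

$$
\delta\|Z\|_{S_r}^r\le\operatorname{tr}\big(A(ZZ^T)^{r/2}\big)-\operatorname{tr}\big(A(Z^TZ)^{r/2}\big)
=\langle Y,AX-XA\rangle\le8K\lambda\|Y\|_{1,1}.
$$

In case 2, $Z=\Pi^\perp X\Pi^\perp\succeq0$. Take $Y=Z^{r-1}\succeq0$. Since $\langle Y,P_0\rangle\ge0$,

$$
-4K\lambda\|Y\|_{1,1}\le\langle Y,AX\rangle=\operatorname{tr}(AZ^r)\le-\tfrac\delta4\|Z\|_{S_r}^r .
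$$

In case 3, $Z=\Pi(I-X)\Pi\succeq0$. Take $Y=Z^{r-1}\succeq0$. Since $\langle Y,P_1\rangle\ge0$,

$$
-4K\lambda\|Y\|_{1,1}\le\langle Y,A(X-I)\rangle=-\operatorname{tr}(AZ^r)\le-\tfrac\delta4\|Z\|_{S_r}^r .
$$

In all cases $\|Z\|_{S_r}^r\le16K(\lambda/\delta)\|Y\|_{1,1}$. Up to sign, $Y$ is a product of $r-1$ copies of $\Delta$ alternating with $r$ factors from $\{\Pi,\Pi^\perp\}$. These projections have absolute row sums at most $2K$. Lemma 3.2 and the identity $\sqrt{\mu_r\mu_{r-2}}=\mu_rL^{-(r-1)/2}$ give

$$
\|Z\|_{S_r}^r\le a\big(2K\|\Delta\|_{1,r-1}\big)^{r-1}
\le a\mu_r\left(\frac{8K\sqrt{2k}}{\sqrt L}\|\Delta\|_\flat\right)^{r-1}
=a\mu_r\left(\frac{\|\Delta\|_\flat}{16}\right)^{r-1}.
$$

Take $r$th roots and use $x^{1/r}y^{1-1/r}\le x+y$. ∎

*Proof of Theorem 3.1.* We first show that

$$
\|\widetilde\Pi-\Pi\|_\sharp\le128a=2^{12}K^2\lambda/\delta. \tag{11}
$$

Since $d\le s$, any two rank-$d$ projections are at $\sharp$-distance at most 1. This proves (11) when $\delta<2\lambda$, so assume $\delta\ge2\lambda$.

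*Some candidate has a small score.* We have $\|\Sigma\|_{\rm op}\le N\lambda$. The interval $[\lambda_{d+1}+\delta/4,\lambda_d-\delta/4]$ has length at least $\lambda$, so it contains a grid point $\theta$. For this $\theta$ we have $\Pi\in\mathcal C_\theta$, with $P_0=(\Sigma-\theta I)\Pi$ and $P_1=(\Sigma-\theta I)(\Pi-I)$.

Let $e_t=\|X^{(t)}-\Pi\|_\sharp$. Feasibility of $\Pi$ in (4) and Lemma 2.1 imply

$$
\|X^{(t+1)}-\Pi\|_\flat\le2\|\mathcal T(X^{(t)})-\Pi\|_\flat\le2e_t .
$$

The two off-diagonal blocks of $X^{(t+1)}-\Pi$ are transposes of each other, so Lemma 3.3 bounds all four blocks. Thus $e_{t+1}\le4a+e_t/2$. As $e_0\le1$, we get $e_t\le8a+2^{-t}$. Moreover, $\delta\le2N\lambda$ implies $a\ge1/N$, so both $e_{t_*-1}$ and $e_{t_*}$ are at most $9a$. By Lemma 2.1 and (5),

$$
\eta(X_\theta)\le\|X_\theta-\Pi\|_\flat+2e_{t_*}\le36a .
$$

*The selected candidate is accurate.* Let $X\in\mathcal C_{\theta'}$ be the candidate chosen in step 3. Write $\Delta=X-\Pi$, $\eta=\eta(X)\le36a$ and $e=\|\widetilde\Pi-\Pi\|_\sharp$. By Lemma 2.1,

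$$
\|\Delta\|_\flat\le\|X-\mathcal T(X)\|_\flat+\|X-\Pi\|_\sharp\le\eta+e .
$$

Every real $\theta'$ satisfies the condition of case 2 or case 3 of Lemma 3.3. So for at least one $Q\in\{\Pi,\Pi^\perp\}$,

$$
\|Q\Delta\|_\sharp\le2a+(\eta+e)/8 .
$$

Applying (10) to $\Pi$ and $\widetilde\Pi$ gives

$$
e\le2\|Q(\widetilde\Pi-\Pi)\|_\sharp\le2\eta+4a+(\eta+e)/4 .
$$

Therefore $e\le3\eta+16a/3\le128a$, which is (11).

*The final step.* Put $\Delta_0=\widehat X_{\rm FPS}-\Pi$. The proof of [1, Theorem 3.1] establishes

$$
\tfrac\delta2\|\Delta_0\|_F^2\le2\lambda\sum_{(i,j):\,\Pi_{ij}\ne0}|(\Delta_0)_{ij}| .
$$

The sum has at most $sk$ terms, so $\|\Delta_0\|_F\le4\sqrt{sk}\,\lambda/\delta$. Together with (11), this shows that the objective in step 4 is at most $\lambda/\delta$ at $\Pi$, and hence also at $\widehat X$. By the triangle inequality,

$$
\|\widehat X-\Pi\|_F\le8\sqrt{sk}\,\lambda/\delta,\qquad\|\widehat X-\Pi\|_\sharp\le2^{13}K^2\lambda/\delta .
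$$

This proves the Schatten bounds for $r\le\bar r$. For larger $r$, the norms decrease and the claimed bounds increase. The spectral bound follows from the case $r=\bar r$ and (9). ∎

*Proof of Corollary 3.1.* For every $j$, $|\widehat X_{jj}-\Pi_{jj}|\le\|\widehat X-\Pi\|_{\rm op}<t$. ∎

*Proof of Theorem 3.2.* Put $Z=\Pi-\check\Pi$, $m_0=2s$ and $m_r=\|Z\|_{S_r}^r$. Apply Lemma 3.1 to $\Sigma$ and to $\Sigma'$, and add the results. Lemma 3.2 with $Q_i=I$, followed by (8) and (7), gives

$$
\tfrac\delta2m_r\le\langle\Sigma-\Sigma',Z^{r-1}\rangle\le2\lambda\|Z\|_{1,r-1}^{r-1}
\le2\lambda(2k)^{(r-1)/2}\sqrt{m_rm_{r-2}} .
$$

Thus $m_r\le(4\lambda/\delta)^2(2k)^{r-1}m_{r-2}$. By induction, $m_r\le2s(4\lambda/\delta)^r(2k)^{r^2/4}$. Finally, use (9) with $M=2k$. ∎

*Proof of Theorem 3.4.* A union bound over the $p^2$ entries shows that $\|W\|_{\max}\le\lambda$ fails with probability at most $2p^2e^{-4\log p}=2/p^2$. Apply Theorem 3.1. ∎

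### A.2 Lower bounds

*Proof of Proposition 3.1.* Let $w=(4,1,\dots,1)^T\in\mathbb R^d$ and $B=I+ww^T$. For $0<\phi<\pi/2$, set

$$
V=I_d\otimes(\cos\phi,\sin\phi)^T,\qquad V_\perp=I_d\otimes(-\sin\phi,\cos\phi)^T,\qquad\Sigma=VBV^T .
$$

Then $\delta=1$. The projection $\Pi=VV^T$ is positive on the set $\mathcal J$ of entries in its $2\times2$ diagonal blocks, and zero elsewhere. Write $\Psi(M)=VMV_\perp^T+V_\perp M^TV^T$, and note that $\|\Psi(M)\|_{\rm op}=\|M\|_{\rm op}$.

By optimality, $\widehat X_{\rm FPS}$ maximizes $\langle\Sigma-\lambda Z,\cdot\rangle$ over $\mathcal F^d$ for some symmetric subgradient $Z$ of $\|\cdot\|_{1,1}$ at $\widehat X_{\rm FPS}$. For small $\lambda$, it therefore equals $\mathcal E(\Sigma-\lambda Z)$. First-order perturbation gives

$$
\widehat X_{\rm FPS}=\Pi+\lambda\Psi(M)+O(\lambda^2),\qquad BM=-V^TZV_\perp .
$$

The pairs $(M,Z)$ are bounded. At any limit point as $\lambda\to0$, we have $Z_{ij}=1$ on $\mathcal J$, while off $\mathcal J$ the entry $Z_{ij}$ is a subgradient of $|\cdot|$ at $\Psi(M)_{ij}$. Together with $BM=-V^TZV_\perp$, these are the optimality conditions for the strongly convex function

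$$
F_\phi(M)=\langle M,BM\rangle+\sum_{(i,j)\in\mathcal J}\Psi(M)_{ij}+\sum_{(i,j)\notin\mathcal J}|\Psi(M)_{ij}| .
$$

Hence $\|\widehat X_{\rm FPS}-\Pi\|_{\rm op}/\lambda\to\|M_\phi\|_{\rm op}$, where $M_\phi$ is the minimizer of $F_\phi$.

The functions $F_\phi$ are uniformly strongly convex, and as $\phi\to0$ they converge locally uniformly to

$$
F_0(M)=\langle M,BM\rangle+2\operatorname{tr}M+2\sum_{i\ne j}|M_{ij}| .
$$

So $M_\phi\to M_0$, the minimizer of $F_0$. This last problem separates over columns. For $j\ge2$, the $j$th column of $M_0$ is $m=\frac19e_1-\frac{13}{18}e_j$, where $e_i$ are the coordinate vectors. Indeed, $(Bm)_1=(Bm)_j=-1$, and the other entries of $Bm$ equal $-5/18$, which verifies the optimality conditions.

The first row of $M_0$ thus has norm at least $\sqrt{d-1}/9$. Fixing a sufficiently small $\phi>0$ completes the proof. ∎

For Theorem 3.3, we need a sparse rotation that moves a subspace far while barely changing the entries of the matrix. The next lemma provides its generator.

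**Lemma A.1.** *Fix $0<\epsilon\le1/10$. Let $h\ge5000^{5/\epsilon^2}$ be a power of 2, and let $J$ be an integer that is sufficiently large in terms of $\epsilon$ alone. There are symmetric $d\times d$ matrices $D$ and $B\succeq I$ such that*

$$
\log_h(2d)\le\big((1+3\epsilon)\epsilon J\big)^2,\qquad
\|D\|_{\rm op}\ge h^{\epsilon J},\qquad\|BD+DB\|_{\max}=6(J+1).
$$

*Moreover, $D=D_0+D_1$, where each $D_i$ is symmetric and, after its own permutation of coordinates, block diagonal with blocks of order at most $2h$.*

*Proof.* Call a rectangular matrix *local* if, after permuting rows and columns, it is block diagonal with blocks having at most $h$ rows and $h$ columns.

**Step 1: spreading isometries.** Let $q=h^m$ and $g=h^f$, with $1\le f\le m$. We claim that on any coordinate space whose dimension is a multiple of $q^2$ there is an isometry $G$ with these properties:

- $G$ multiplies the dimension by $g$ and is a product of $f+m$ local isometries;
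- $gGG^T-I$ has zero diagonal and entries of magnitude at most $1/q$.

By taking direct sums, it suffices to treat dimension $q^2$. We follow the construction of [15] and index coordinates by the plane $\mathbb F_q^2$. Let $H$ be an orthogonal Hadamard matrix of order $h$. For a slope $c\in\mathbb F_q$, let $O_c$ apply $H^{\otimes m}$ on each line of slope $c$. This is a product of $m$ local orthogonal matrices. Lines of different slopes meet exactly once, so $O_cO_{c'}^T$ has entries $\pm1/q$ for $c\ne c'$.

Let $G$ be $g^{-1/2}$ times the vertical stack of $g$ such matrices with distinct slopes. It is obtained by $f$ copying steps $x\mapsto h^{-1/2}(x,\dots,x)$, followed by $m$ local orthogonal steps. This proves the claim.

**Step 2: the matrix $D$.** Put $\beta=h^\epsilon$, so that $\beta\ge12$. For $0\le j\le J$, set

$$
m_j=\lceil\epsilon j+\epsilon^2J\rceil,\qquad f_j=\lceil2\epsilon(1+4\epsilon)m_j\rceil\le m_j .
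$$

We build coordinate spaces $\mathcal V_1,\dots,\mathcal V_T$, called layers, joined by local isometries $U_t:\mathcal V_{t-1}\to\mathcal V_t$. Consecutive layers are grouped into levels $J,J-1,\dots,0$, in that order.

Level $J$ consists of $\ell_J=1$ layer, of dimension $h^{2m_J}$. For $j<J$, level $j$ has $\ell_j=f_j+m_j+1$ layers. Its first $f_j+m_j$ incoming maps are the factors of an isometry $G_j$ from Step 1, with parameters $f_j,m_j$. Its last incoming map is the identity.

Let $\alpha_t=\beta^j$ when layer $t$ belongs to level $j$. On $\bigoplus_t\mathcal V_t=\mathbb R^d$, define $\Lambda=\bigoplus_t\alpha_tI$ and the block tridiagonal matrix

$$
D_{tt}=\alpha_tI,\qquad D_{t,t-1}=D_{t-1,t}^T=\tfrac14\alpha_tU_t .
$$

Since $\alpha_t\le\alpha_{t-1}$, the coupling of layers $t-1$ and $t$ contributes at most $\frac14(\alpha_{t-1}\|u_{t-1}\|^2+\alpha_t\|u_t\|^2)$ in magnitude to $u^TDu$. Hence

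$$
\tfrac12\Lambda\preceq D\preceq\tfrac32\Lambda. \tag{12}
$$

The first layer shows that $\|D\|_{\rm op}\ge\beta^J$. Let $D_0$ contain the diagonal and the couplings with even $t$, and let $D_1$ contain the couplings with odd $t$. Within each $D_i$ the coupled pairs of layers are disjoint, so locality gives the required block structure.

There are $O(J^2)$ layers, each of dimension at most $h^{2m_J+\sum_{j<J}f_j}$. Therefore

$$
\log_h(2d)\le(1+4\epsilon)(1+2\epsilon)\epsilon^2J^2+O(J),
$$

with an absolute implied constant. As $(1+4\epsilon)(1+2\epsilon)<(1+3\epsilon)^2$, the dimension bound holds for large $J$.

**Step 3: the matrix $B$.** Define block diagonal matrices $E_+$ and $E_-$ as follows. On each of the last two layers of each level $j<J$, they equal $\beta^jh^{f_j}G_jG_j^T$ and $\beta^jI$, respectively. On all other layers they are zero. Set

$$
E=E_+-E_-+6(J+1)I .
$$

Since $\beta^j\le h^{m_j}$, Step 1 gives $\|E\|_{\max}=6(J+1)$.

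The linear map $\mathcal G(M)=\int_0^\infty e^{-xD}Me^{-xD}\,dx$ preserves the semidefinite order and satisfies $D\mathcal G(M)+\mathcal G(M)D=M$. Put $B=\mathcal G(E)$. It remains to prove that $B\succeq I$.

We have $E_-\preceq\Lambda\preceq2D$, $\mathcal G(2D)=I$ and $\mathcal G(I)=\frac12D^{-1}$. Thus

$$
B\succeq\mathcal G(E_+)+3(J+1)D^{-1}-I. \tag{13}
$$

By (12) and eigenvalue monotonicity, the spectrum of $D$ lies in the disjoint bands $[\frac12\beta^j,\frac32\beta^j]$, $0\le j\le J$. Fix a unit vector $u$. Its spectral component in some band $j$ has squared norm at least $1/(J+1)$.

If $j=0$, then $3(J+1)u^TD^{-1}u\ge2$, and (13) gives $u^TBu\ge1$. If $j\ge1$, it suffices to prove

$$
u^T\mathcal G(E_+)u\ge2. \tag{14}
$$

For the rest of the proof assume $j\ge1$, and write

$$
b=\beta^j,\quad m=m_{j-1},\quad f=f_{j-1},\quad\ell=\ell_{j-1},\quad\nu=\ell_j+\ell_{j-1}.
$$

For large $J$ we have $\epsilon^2J\le m\le\nu\le4m+4\le5m$.

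**Step 4: isolating band $j$.** Let $I_j$ be the coordinate projection onto level $j$. By (12),

$$
\beta(I-I_j)\preceq\Lambda/b+b\Lambda^{-1}\preceq2D/b+\tfrac32bD^{-1}.
$$

On the spectral subspace of band $j$, the right side is at most $6I$. Since $\beta\ge12$, every $v$ in that subspace satisfies $\|I_jv\|\ge\frac12\|v\|$.

The function

$$
\varphi(z)=\left(\frac{bz}{(z+b)^2}\right)^\nu
$$

is at least $5^{-\nu}$ on band $j$, and at most $(2/\beta)^\nu\le6^{-\nu}$ on the other bands. So, for large $J$, the vector $w=\varphi(D)u$ satisfies

$$
\|I_jw\|\ge\frac{5^{-\nu}}{2\sqrt{J+1}}-6^{-\nu}\ge6^{-\nu}. \tag{15}
$$

**Step 5: recovering level $j$ from two later layers.** Fix a layer $t_0$ in level $j$, and let $\tau$ be the last layer of level $j-1$. For $v\in\mathbb R^d$, define $R_{t_0}v=v_{t_0}$ and $R_tv=(U_t\cdots U_{t_0+1})^Tv_t$ for $t>t_0$. Because $U_t^TU_t=I$, for $t_0<t<\tau$ we have

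$$
R_tD=\alpha_tR_t+\tfrac14\alpha_tR_{t-1}+\tfrac14\alpha_{t+1}R_{t+1}.
$$

Equivalently, $R_{t-1}=R_t(4D/\alpha_t-4I)-(\alpha_{t+1}/\alpha_t)R_{t+1}$. Downward induction gives

$$
R_{t_0}=R_{\tau-1}p_1(D)+R_\tau p_2(D),
$$

where $p_1,p_2$ are real polynomials of degree at most $\nu-1$ that satisfy, for complex $z$,

$$
|p_i(z)|\le\prod_{t=t_0+1}^{\tau-1}\left(5+\frac{4|z|}{\alpha_t}\right)\le\beta^\ell\big(5(1+|z|/b)\big)^{\nu-1}.
$$

The last step uses that at most $\ell$ factors have $\alpha_t=b/\beta$, and the others have $\alpha_t=b$.

For $z=\mathrm iby$ with $y$ real, $|\varphi(z)|\le(1+y^2)^{-\nu/2}$. Since $5\sqrt2<8$, it follows that

$$
|p_i(z)\varphi(z)|\le\beta^\ell8^\nu(1+y^2)^{-1/2}.
$$

The rational function $p_i\varphi$ vanishes at infinity and has no pole other than $-b$. It is therefore the Laplace transform of a function $\psi_i$ equal to a real polynomial times $e^{-bx}$. By Plancherel's theorem,

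$$
\int_0^\infty\psi_i(x)^2dx=\frac1{2\pi}\int_{\mathbb R}|(p_i\varphi)(\mathrm i\omega)|^2d\omega\le\frac b2\,\beta^{2\ell}64^\nu .
$$

We can now write

$$
w_{t_0}=R_{t_0}\varphi(D)u=\int_0^\infty\big(\psi_1(x)R_{\tau-1}+\psi_2(x)R_\tau\big)e^{-xD}u\,dx .
$$

For $t\in\{\tau-1,\tau\}$ we have $\|R_tv\|\le\|G_{j-1}^Tv_t\|$. Hence

$$
\|R_{\tau-1}v\|^2+\|R_\tau v\|^2\le\beta^{1-j}h^{-f}\,v^TE_+v .
$$

Cauchy–Schwarz then yields

$$
\|w_{t_0}\|^2\le64^\nu\beta^{2\ell+1}h^{-f}\,u^T\mathcal G(E_+)u .
$$

Sum over the at most $\nu$ layers of level $j$ and apply (15). Since $2\nu(36\cdot64)^\nu\le5000^\nu$, we obtain (14) provided that $h^f\ge5000^\nu\beta^{2\ell+1}$.

To check this condition, use $\nu\le5m$, $\log_h5000\le\epsilon^2/5$ and $f\le3\epsilon m+1$:

$$
\log_h\big(5000^\nu\beta^{2\ell+1}\big)\le\epsilon^2m+\epsilon(2m+2f+3)\le2\epsilon m+7\epsilon^2m+5\epsilon .
$$

For large $J$ we have $m\ge5/\epsilon$, so the right side is at most $2\epsilon(1+4\epsilon)m\le f$. This proves (14), and hence $B\succeq I$. ∎

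*Proof of Theorem 3.3.* Take $\epsilon=\min(\varepsilon/4,1/10)$. Let $h$ be the largest power of 2 with $4h\le k$, and put

$$
J=\left\lfloor\frac{\sqrt{\log_hs}}{(1+3\epsilon)\epsilon}\right\rfloor .
$$

If $C$ is large enough, Lemma A.1 applies and gives $2d\le s$. For $x>0$ and $i\in\{0,1\}$, define

$$
\Omega_i=\begin{pmatrix}0&-D_i\\D_i&0\end{pmatrix},\qquad O_0=e^{-x\Omega_0},\qquad O_1=e^{x\Omega_1},
$$

$$
\Sigma_i=cI+O_i\begin{pmatrix}B&0\\0&-B\end{pmatrix}O_i^T,\qquad
\Pi_i=O_i\begin{pmatrix}I&0\\0&0\end{pmatrix}O_i^T,
$$

where $c>\|B\|_{\rm op}$. The matrices $O_i$ are orthogonal. So both $\Sigma_i$ are positive definite, they have the same gap $\delta\ge2$, and $\Pi_i=\mathcal E(\Sigma_i)$.

Up to permutation, each $O_i$ is block diagonal with blocks of order at most $4h\le k$. Hence each $\Pi_i$ is $(s,k)$-sparse. Also $\|\Pi_i\|_{1,\infty}\le2$ for small $x$. Any larger $p$ can be obtained by appending uncorrelated coordinates of small variance.

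Expanding as $x\to0$, with $E=BD+DB$, gives

$$
\Sigma_1-\Sigma_0=x\begin{pmatrix}0&E\\E&0\end{pmatrix}+O(x^2),\qquad
\Pi_1-\Pi_0=x\begin{pmatrix}0&D\\D&0\end{pmatrix}+O(x^2).
$$

The input $S=\frac12(\Sigma_0+\Sigma_1)$, with $\lambda=\frac12\|\Sigma_1-\Sigma_0\|_{\max}$, is admissible for both population matrices. On one of them, any estimator has error at least $\frac12\|\Pi_1-\Pi_0\|_{\rm op}$. Letting $x\to0$,

$$
\Gamma^*(s,k)\ge\frac{\delta\|D\|_{\rm op}}{\|E\|_{\max}}\ge\frac{h^{\epsilon J}}{3(J+1)} .
$$

Consequently,

$$
\log\Gamma^*(s,k)\ge\frac{\sqrt{\log s\log h}}{1+3\epsilon}-\epsilon\log h-\log\big(3(J+1)\big).
$$

As $C\to\infty$, uniformly over $k\ge C$ and $s\ge k^C$, the ratio $\log h/\log k$ tends to 1 and the last two terms are $o(\sqrt{\log s\log k})$. Since $(1+3\epsilon)^{-1}>1-\varepsilon$, the theorem follows. ∎
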